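# Convergence of Multi-Task Boosting with a Pseudo Exponential Model and Its Breakdown under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract:** Takenouchi, Komori and Eguchi proposed a multi-task version of AdaBoost in which the tasks are updated in turn, each penalized by its Itakura–Saito distance to the others on its own inputs. We ask how much the input distributions of two tasks may differ before this algorithm fails to find a true discriminant function that both tasks share. Let the density ratio lie in $[1/\rho,\rho]$, and let $\lambda$ be the regularization constant. Whenever $\lambda\ge1/2$ or $\rho\le7+4\sqrt3$, we determine the exact critical size of the true function. Below it, the algorithm with exact updates converges from every initial value, at a geometric rate independent of the weak classifiers. Above it, spurious stationary points occur even for decision stumps. We also show that, under arbitrarily small covariate shift and strong regularization, the algorithm started from zero can converge to the opposite of the Bayes rule at every input.

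**Keywords:** multi-task learning; Itakura–Saito distance; AdaBoost; covariate shift; rearrangement inequality

## 1. Introduction

AdaBoost [1] can be viewed as sequential minimization of the Itakura–Saito (IS) distance from the data to an un-normalized pseudo model. Takenouchi, Komori and Eguchi [2] used this view to build a multi-task method, with the IS distance between pseudo models as the regularizer. They made two simplifications: each task averages the regularizer over its own inputs, and each update decreases only the risk of the chosen task. They noted that the total risk then need not decrease, and did not study convergence. The usual convergence proofs for boosting [3] rely on a single decreasing objective and do not apply.

Similar updates occur in mutual learning and co-distillation [4,5]. Seo *et al.* [6] prove convergence in a model where the updates reduce to a linear recurrence. Afonin and Karimireddy [7] analyze two agents performing kernel ridge regression on different datasets and explain how heterogeneity degrades the result. In reinforcement learning, projection in a mismatched norm is a classical cause of divergence [8], and linear fitted iteration has an exact spectral criterion for each instance [9]. These analyses concern linear iterations. We know of no sharp distribution-level condition for global convergence of a nonlinear iteration of the present kind.

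In this paper, we first give such a condition for two tasks. The proof tests each update against a combination of two successive errors and then sorts the errors at each input. This reduces arbitrary trajectories to cycles of length two, and an obstruction among such cycles can be realized as a stationary point. Multipliers combined with rearrangements go back to Willems and Brockett [10]; see [11] for multipliers in optimization. Second, we show that failure can be complete: two tasks that AdaBoost solves separately can teach each other the wrong label at every input. Unlike the failure of convex boosting under label noise [12], this happens with a correctly specified model.

Section 2 fixes the setting. Section 3 gives the thresholds for global and local convergence. Section 4 treats finitely many boosting steps and the reversal of the Bayes rule. Proofs are collected in the Appendix.

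## 2. Settings

Let $\mathcal X$ be a finite input set, $y\in\{\pm1\}$ a label, $\mathcal H$ a set of $\{\pm1\}$-valued weak classifiers, and $\mathcal F$ its linear span. A general input space with finite $\mathcal H$ reduces to this case by merging inputs that $\mathcal H$ does not distinguish. For $\mathcal X\subset\{\pm1\}^n$, the *decision stumps* are $\pm x_i$ and $\pm1$.

The pseudo model is $q_F(y|x)=e^{F(x)y}$, and its normalization is $\bar q_F=q_F/(2\cosh F)$. Task $k\in\{1,2\}$ has a positive marginal distribution $r_k$, with expectation $\mathrm E_k$, and a conditional distribution

$$p_k(y|x)=\bar q_{F_0}(y|x)+\delta_k(x)y,\qquad F_0\in\mathcal F. \tag{1}$$

Put $\delta=\max_{k,x}|\delta_k(x)|$. For $\rho>1$ and $M\ge0$, a problem has *type* $(\rho,M)$ if

$$\rho^{-1}\le r_1(x)/r_2(x)\le\rho,\qquad |F_0(x)|\le M\qquad(x\in\mathcal X). \tag{2}$$

Given the function $G$ of the other task and $\lambda>0$, the risk of task $k$ in [2] is $\mathrm{IS}(p_k,q_F;r_k)+\lambda\,\mathrm{IS}(q_F,q_G;r_k)$. Up to a constant, it equals

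$$L_k(F;G)=\mathrm E_k\Big[\sum_y p_k(y|x)e^{-F(x)y}+2\lambda\cosh(F(x)-G(x))\Big]. \tag{3}$$

The algorithm of [2, Section 4.2] repeatedly chooses $k$ at random and applies $S$ boosting steps to $F_k$. One step replaces $F_k$ by the function $F_k+\alpha f$, with $\alpha\in\mathbb R$ and $f\in\mathcal H$, of least risk (3). We assume only that both indices are chosen infinitely often.

The risk (3) is strongly convex on $\mathcal F$, so it has a unique minimizer $T_k(G)$, which is smooth in $G$. The *exact algorithm* is the case $S=\infty$. Choosing the same index twice in a row then has no effect, and the algorithm becomes

$$G_n=T_{k_n}(G_{n-1}),\qquad k_n\text{ alternating between 1 and 2}. \tag{4}$$

A pair $(F_1,F_2)$ is *stationary* if $F_1=T_1(F_2)$ and $F_2=T_2(F_1)$. Such a pair is fixed by the algorithm for every $S$. It is *linearly stable* if the derivative of $T_2\circ T_1$ at $F_2$ has spectral radius less than one. If $\delta=0$, then $(F_0,F_0)$ is stationary.

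Set $u_n=G_n-F_0$, $w=1/\cosh F_0$ and

$$f_w(v,u)=w\sinh v+2\lambda\sinh(v-u).$$

Since $\sum_y\bar q_{F_0}(y|x)e^{-Fy}=w\cosh(F-F_0)$, Equation (4) is equivalent to

$$\mathrm E_{k_n}\big[\{f_w(u_n,u_{n-1})-2\delta_{k_n}\cosh G_n\}\psi\big]=0\qquad\text{for all }\psi\in\mathcal F. \tag{5}$$

## 3. Thresholds for Convergence

### 3.1. The Critical Value

**Definition 1.** *Let*

$$\epsilon=\frac{\rho-1}{\rho+1},\qquad \Theta=\Big(\frac{\sqrt\rho+1}{\sqrt\rho-1}\Big)^2,\qquad \varphi_\ell(s,d)=\frac{\tanh d}{\tanh s}+\ell\,\frac{\sinh d}{\sinh s},$$

*and*

$$C=C(\lambda,\rho)=\inf\Big\{\frac sd\cdot\frac{1-\epsilon\varphi}{\epsilon-\varphi}\ :\ 0<d<s,\ \ \varphi=\varphi_{4\lambda}(s,d)<\epsilon\Big\}. \tag{6}$$

**Proposition 2.** *We have*

$$\min\{3,1+4\lambda\}\,\Theta\le C\le(1+4\lambda)\Theta. \tag{7}$$

*In particular, $C=(1+4\lambda)\Theta$ for $\lambda\le1/2$. For fixed $\rho$, $C=O(\log\lambda)$ as $\lambda\to\infty$.*

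**Proof.** Given in Appendix A. □

### 3.2. Global Convergence

We measure the error by

$$V(G)=\sum_{k=1}^2\mathrm E_k[(G-F_0)\sinh(G-F_0)].$$

For each task, this dominates both the squared error and the IS distance $2\mathrm E_k[\cosh(G-F_0)-1]$.

**Theorem 3.** *Assume that $(1+4\lambda)\Theta>3$ and*

$$1+4\lambda\cosh M<\Theta\,C. \tag{8}$$

*There are $A,\delta_*>0$ and $\gamma\in(0,1)$, depending only on $(\lambda,\rho,M)$, with the following property. For every problem of type $(\rho,M)$ with $\delta\le\delta_*$ and every $G_0\in\mathcal F$, the exact algorithm satisfies*

$$V(G_n)\le A\{\gamma^nV(G_0)+\delta^2\}\qquad(n\ge0). \tag{9}$$

*In particular, it converges geometrically to $(F_0,F_0)$ when $\delta=0$.*

**Proof.** Given in Appendix B. □

The right-hand side of (8) cannot be increased.

**Theorem 4.** *If $1+4\lambda\cosh M>\Theta C$, then some problem of type $(\rho,M)$, with decision stumps and $\delta=0$, has a stationary pair with $F_1\ne F_0$ and $F_2\ne F_0$.*

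**Proof.** Given in Appendix C. □

**Remark 1.** *The assumption $(1+4\lambda)\Theta>3$ holds for every $\rho$ if $\lambda\ge1/2$, and for every $\lambda$ if $\rho\le7+4\sqrt3\approx13.9$. For $\lambda\le1/2$, condition (8) reads*

$$\frac{1+4\lambda\cosh M}{1+4\lambda}<\Big(\frac{\sqrt\rho+1}{\sqrt\rho-1}\Big)^4. \tag{10}$$

*For example, when $\lambda=1/2$ and $\rho=9$, the critical value is $\cosh M=47/2$.*

**Remark 2.** *The direct comparison $L_k(T_k(G);G)\le L_k(F_0;G)$ gives convergence when $\delta=0$ and $2\lambda\rho\cosh M<1$. That condition is empty for $\lambda\ge1/2$, whereas Theorem 3 applies to any $\lambda$ and $M$ once $\rho$ is close to one.*

### 3.3. Local Convergence

Condition (10) is the exact threshold for linear stability, with no restriction on $\lambda$ or $\rho$.

**Proposition 5.** *Let $\delta=0$. If (10) holds, then $(F_0,F_0)$ is linearly stable in every problem of type $(\rho,M)$. If the reverse strict inequality holds, there is such a problem with decision stumps in which the exact algorithm converges to $(F_0,F_0)$ only from a Lebesgue-null set of initial pairs.*

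**Proof.** Given in Appendix D. □

**Remark 3.** *For $\lambda\le1/2$, the local and global thresholds coincide throughout the range of Theorem 3. For large $\lambda$ they separate. When $M=0$, condition (10) always holds, but Proposition 2 and Theorem 4 give spurious stationary pairs for every $\rho>1$ and all large $\lambda$. Linearization at $F_0$ does not detect these pairs.*

## 4. Consequences for Classification

### 4.1. Finitely Many Boosting Steps

**Proposition 6.** *Fix a problem, $\lambda$ and an initial pair. Suppose that the exact algorithm converges to the same linearly stable stationary pair for both choices of the first index. Then, for all sufficiently large $S$, the algorithm with $S$ boosting steps converges to that pair.*

**Proof.** Given in Appendix E. □

Since (8) implies (10), this applies under the assumptions of Theorem 3 with $\delta=0$.

### 4.2. Reversal of the Bayes Rule

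The next theorem shows that a spurious pair can attract the usual initial value and can be as bad as possible for classification.

**Theorem 7.** *Let $\rho>1$ and $0<\eta<1/2$. There is a problem with decision stumps, $\delta=0$, $\rho^{-1}\le r_1/r_2\le\rho$ and Bayes error at most $\eta$ for both tasks, with the following property. For every sufficiently large $\lambda$, the exact algorithm started from $F_1=F_2=0$ converges to a pair $(F_1^*,F_2^*)$ such that*

$$F_k^*(x)F_0(x)<0\qquad\text{for all }x\in\mathcal X,\ k=1,2.$$

*Both limiting classifiers therefore have error at least $1-\eta$. For each such $\lambda$, the same holds for all sufficiently large finite $S$.*

**Proof.** Given in Appendix F. □

**Remark 4.** *In this problem, AdaBoost converges to $F_0$ on either task and on the pooled distribution. Moreover, $(F_0,F_0)$ is the unique minimizer of the total risk $L_1(F_1;F_2)+L_2(F_2;F_1)$ of [2]. The failure thus comes from the simplified updates. If both tasks average the regularizer over $(r_1+r_2)/2$, the exact algorithm becomes alternating minimization of one smooth, strongly convex function, and it converges to $(F_0,F_0)$.*

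## 5. Conclusions

Averaging the IS regularizer over each task's own inputs has a cost under covariate shift. For two tasks, we found the exact boundary between guaranteed geometric convergence and the possibility of spurious stationary pairs. We also showed that strong regularization can reverse the Bayes rule under arbitrarily small shift.

We have not determined the global threshold when $(1+4\lambda)\Theta\le3$, although Theorem 4 and Proposition 5 remain valid there. The case of equality in (8), convergence for small $S$, and thresholds for three or more tasks are also left open.

## Appendix

Write $t_-=1+4\lambda$, $t_+=1+4\lambda\cosh M$ and

$$Q_\epsilon(a,b)=1+ab-\epsilon(a+b)=(1-\epsilon a)+b(a-\epsilon).$$

Since $\epsilon(1+\Theta)=2\sqrt\Theta$, we have

$$Q_\epsilon(a,\Theta a)=Q_\epsilon(\Theta a,a)=(1-\sqrt\Theta\,a)^2. \tag{11}$$

For $s>0$, the addition formulas give

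$$f_w(s\pm d,s\mp d)=w\sinh s\cosh d\,\{1\pm\varphi_{4\lambda/w}(s,d)\}. \tag{12}$$

### A. Proof of Proposition 2

**Lemma 8.** *Let $0<d<s$, $\tau=d/s$ and $\ell>0$. If $\varphi_\ell<1$, then $\varphi_\ell\ge\min\{3,1+\ell\}\tau$. If $\varphi_\ell>1$, then $\varphi_\ell\le\max\{3,1+\ell\}\tau$.*

**Proof.** Put $u=s-d$, $b=2d$ and $v=u+b$. Then

$$\varphi_\ell-1=\frac{\ell\sinh b-2\sinh u}{\sinh u+\sinh v},\qquad (1+\ell)\tau-1=\frac{\ell b-2u}{u+v}. \tag{13}$$

The following power series in $\zeta$ has nonnegative coefficients:

$$\frac1{(1+u\zeta)(1-v\zeta)}-\frac1{(1+u\zeta)(1+b\zeta)}=\frac{(v+b)\zeta}{1-(v^2-ub)\zeta^2-uvb\zeta^3}.$$

Divide the coefficient of $\zeta^{2n}$ by $(2n+1)!$ and sum over $n$. This gives

$$\frac{\sinh u+\sinh v}{u+v}\ge\frac{\sinh u-\sinh b}{u-b}>0,$$

with the usual limit when $u=b$. By (13), $\varphi_2-1=\theta(3\tau-1)$ for some $\theta\in(0,1]$. Also, $\sinh d/\sinh s=\theta'\tau$ for some $\theta'\in(0,1]$. Hence

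$$\varphi_\ell-1=\theta(3\tau-1)+\theta'(\ell-2)\tau. \tag{14}$$

We shall also use

$$\sinh u+\sinh v\ge(u+v)\frac{\sinh u}{u}. \tag{15}$$

Suppose that $\varphi_\ell<1$. By monotonicity in $\ell$, we may assume $\ell\le2$. If $\tau\le1/3$, both terms in (14) are nonpositive, so $\varphi_\ell\ge(1+\ell)\tau$. If $\tau>1/3$, then $b>u$ and $\sinh b\ge b\sinh(u)/u$. Equations (13) and (15) give $0<1-\varphi_\ell\le1-(1+\ell)\tau$.

Suppose that $\varphi_\ell>1$. We may assume $\ell\ge2$. If $\tau\ge1/3$, both terms in (14) are nonnegative, so $\varphi_\ell\le(1+\ell)\tau$. If $\tau<1/3$, then $\sinh b\le b\sinh(u)/u$, and (13) and (15) give $0<\varphi_\ell-1\le(1+\ell)\tau-1$. □

By (11), $(1-\epsilon a)/(\epsilon-a)\ge\Theta a$ for $0<a<\epsilon$, with equality at $a=\Theta^{-1/2}<\epsilon$. Together with Lemma 8, this proves the lower bound in (7).

For the upper bound, fix $\tau$ with $t_-\tau=\Theta^{-1/2}$ and let $s\to0$. Then $\varphi_{4\lambda}(s,\tau s)\to t_-\tau$, and the expression in (6) tends to $t_-\Theta$.

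Finally, take $d=\epsilon/4$ and $\sinh s=4\lambda$. As $\lambda\to\infty$, we have $\varphi_{4\lambda}\to\tanh d+\sinh d<\epsilon$. Thus $C=O(s)=O(\log\lambda)$. □

### B. Proof of Theorem 3

We begin with the reduction to cycles of length two.

**Lemma 9.** *Let $0\le\beta<1$ and $\epsilon<\epsilon'<1$. Suppose that $H\in C^2(\mathbb R^2)$ satisfies, for all $u,v$:*

- *(a) $H(\beta u,u)=0$;*
- *(b) $\partial_u\partial_vH(v,u)\le0$;*
- *(c) $(1-\epsilon')H(v,u)+(1+\epsilon')H(u,v)\ge0$.*

*Let $\omega_n>0$ have period two, with $|\omega_0-\omega_1|\le\epsilon(\omega_0+\omega_1)$, and put $\kappa=(1-\epsilon/\epsilon')/2$. Every real sequence $u_0,\dots,u_N$ satisfies*

$$\kappa(\omega_0+\omega_1)\sum_{n=0}^NH(u_n,u_n)\le\omega_0H(u_0,0)+\sum_{n=1}^N\omega_nH(u_n,u_{n-1}). \tag{16}$$

**Proof.** By (b), $H(a,b)+H(a',b')\le H(a,b')+H(a',b)$ whenever $a\le a'$ and $b\le b'$. Repeated exchanges show that, among all pairings of two lists, the increasing pairing minimizes the sum of $H$. This is the rearrangement inequality of Lorentz [13].

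For a large integer $L$, extend the sequence by $u_n=\beta u_{n-1}$ for $N<n\le2L-2$ and $u_{2L-1}=0$. Read indices modulo $2L$. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $H(u_n,u_{n-1})$ over even and odd $n$, respectively. If $(a_i)$ and $(b_i)$ list the even-indexed and odd-indexed terms in increasing order, then

$$\Sigma_0\ge\sum_iH(a_i,b_i),\qquad \Sigma_1\ge\sum_iH(b_i,a_i).$$

Applying (c) in both orders gives $\epsilon'|\Sigma_0-\Sigma_1|\le\Sigma_0+\Sigma_1$. Consequently,

$$\omega_0\Sigma_0+\omega_1\Sigma_1\ge\kappa(\omega_0+\omega_1)(\Sigma_0+\Sigma_1).$$

Rearranging the whole cycle gives $\Sigma_0+\Sigma_1\ge\sum_nH(u_n,u_n)$, and every term of this sum is nonnegative by (c). By (a), $\omega_0\Sigma_0+\omega_1\Sigma_1$ equals the right-hand side of (16) plus $\omega_1H(0,u_{2L-2})$. The extra term tends to zero as $L\to\infty$. □

By (7) and the assumptions of the theorem, $C>3$ and $t_+<\Theta C\le C^2$. Choose

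$$\max\{3,\ t_+/\Theta,\ \sqrt{t_+}\}<c<C,\qquad \beta=\frac{c-1}{c+1}>\frac12.$$

For $1/\cosh M\le w\le1$, put $\ell=4\lambda/w$ and

$$H_w(v,u)=(v-\beta u)f_w(v,u).$$

We verify the hypotheses of Lemma 9 with one $\epsilon'$ for all these $w$. Property (a) is immediate.

*Property (b).* We have

$$\frac{\partial_u\partial_vH_w}{2\lambda}=(v-\beta u)\sinh(u-v)-(1+\beta)\cosh(u-v)-\frac{2\beta}{\ell}\cosh v. \tag{17}$$

Put $a=v-\beta u$ and $b=u-v$. Only the case $ab>0$ needs attention, and by evenness we may assume $a,b>0$. Let $m=1/(1-\beta)=(c+1)/2$. Then $v=m(a+\beta b)\ge ma+b$, so

$$\cosh v\ge e^{ma}\sinh b\ge\tfrac12m^2a^2\sinh b.$$

Also, $\ell\le c^2-1$ gives $2\beta/\ell\ge1/(2m^2)$. Therefore (17) is at most $(a-1-a^2/4)\sinh b\le0$.

*Property (c).* If $uv\le0$ or $u=v$, both terms are nonnegative. By evenness, it remains to consider $\{u,v\}=\{s-d,s+d\}$ with $0<d<s$. Put $\tau=d/s$ and $\varphi=\varphi_\ell(s,d)$. When $v>u$, Equation (12) shows that the expression in (c) is

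$$2(1-\beta)\,ws\sinh s\cosh d\ Q_{\epsilon'}(\varphi,c\tau).$$

When $v<u$, the same formula holds with $-\epsilon'$ in place of $\epsilon'$, and is positive. So it suffices to prove $Q_{\epsilon'}(\varphi,c\tau)\ge0$.

First let $\varphi\le1$. We claim that $Q_\epsilon(\varphi,C\tau)\ge0$. This is clear if $\varphi\ge\epsilon$. Otherwise it follows from (6), because $\varphi_{4\lambda}\le\varphi$ and $(1-\epsilon a)/(\epsilon-a)$ increases on $(0,\epsilon)$. Since $Q_\epsilon$ is affine in its second argument and $Q_\epsilon(\varphi,0)\ge1-\epsilon$,

$$Q_{\epsilon'}(\varphi,c\tau)\ge(1-c/C)(1-\epsilon)-(\epsilon'-\epsilon)(1+c).$$

This is positive when $\epsilon'$ is close enough to $\epsilon$.

Now let $\varphi>1$. Let $\Theta'$ correspond to $\epsilon'$ as $\Theta$ does to $\epsilon$. For $\epsilon'$ close enough to $\epsilon$, we have $\max\{3,t_+\}\le c\Theta'$, so Lemma 8 gives $c\tau\ge\varphi/\Theta'$. Since $Q_{\epsilon'}(\varphi,\cdot)$ is increasing, (11) proves the inequality.

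*Summation.* Apply Lemma 9 at each $x$, with $\omega_n=r_{k_n}(x)$, and sum over $x$. Note that

$$H_w(u,u)=(1-\beta)wu\sinh u,\qquad H_w(u,0)=(w+2\lambda)u\sinh u.$$

With $V_n=V(G_n)$ and $\kappa_1=\kappa(1-\beta)/\cosh M$, we obtain

$$\kappa_1\sum_{n=0}^NV_n\le(1+2\lambda)V_0+\sum_{n=1}^N\mathrm E_{k_n}[H_w(u_n,u_{n-1})]. \tag{18}$$

Take $\psi=u_n-\beta u_{n-1}\in\mathcal F$ in (5), and put $U=\max\{|u_n|,|u_{n-1}|\}$. Since $U\cosh U\le\sqrt{U\sinh U}+U\sinh U$, Jensen's inequality gives

$$\mathrm E_{k_n}[H_w(u_n,u_{n-1})]\le4e^M\delta\,\mathrm E_{k_n}[U\cosh U]\le4e^M\delta\big(\sqrt{V_n+V_{n-1}}+V_n+V_{n-1}\big).$$

For $\delta\le\delta_*=\kappa_1e^{-M}/32$, this is at most $\kappa_1(V_n+V_{n-1})/4+32e^{2M}\delta^2/\kappa_1$. Substitute this bound in (18). The argument can start at any time $j$, so for some $K=K(\lambda,\rho,M)$,

$$\sum_{n=j}^{j+N}V_n\le K(V_j+N\delta^2)\qquad(j,N\ge0). \tag{19}$$

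In particular, $V_{j+N}\le K(V_i+N\delta^2)$ for $j\le i\le j+N$. Average over $i$ and use (19) again. For a fixed $N\ge2K^2$, this yields

$$V_{j+N}\le\tfrac12V_j+(K^2+KN)\delta^2.$$

Iteration, with (19) for the intermediate times, proves (9). □

### C. Proof of Theorem 4

All our examples have the following form. Let $\nu$ be a distribution whose support $Z\subset\mathbb Q^m$ is finite and spans $\mathbb R^m$, and which is invariant under sign changes of the coordinates. Put

$$r_k(z)=\nu(z)\{1+(-1)^k\epsilon\operatorname{sgn}(z_1z_2)\},\qquad \operatorname{sgn}0=0. \tag{20}$$

These are probability distributions with ratio in $[1/\rho,\rho]$. Use the linear functions of $z$ in place of $\mathcal F$, take $\delta=0$, and let $F_0$ be linear and independent of $z_2$. The reflection $P:z_2\mapsto-z_2$ exchanges the tasks, so $T_2=PT_1P$.

**Lemma 10.** *For such an example, there are a problem with decision stumps and a surjection $\phi:\mathcal X\to Z$ such that $\phi$ carries the marginals to (20) and preserves the density ratio, the true function is $F_0\circ\phi$, and $T_k(G\circ\phi)=T_k(G)\circ\phi$ for every linear $G$.*

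**Proof.** Choose a positive integer $D$ such that all the numbers $Dz_j$ are even integers, and an even $n>\max|Dz_j|$. Split $x\in\{\pm1\}^{mn}$ into $m$ blocks of length $n$, and let $\phi_j(x)$ be the sum of block $j$ divided by $D$. Put $\mathcal X=\phi^{-1}(Z)$, and spread $r_k(z)$ uniformly over $\phi^{-1}(z)$.

At the proposed minimizer, the expression in braces in (5) is an odd function of $\phi(x)$, so it is orthogonal to the constants. It is orthogonal to each $\phi_j$ by optimality on $Z$. For a coordinate $i$ in block $j$, we have $\mathrm E_k[x_i\mid\phi]=D\phi_j/n$. Hence (5) holds for every stump. □

Choose $C<c<t_+/\Theta$, and set $w_1=w_3=1$ and $w_2=1/\cosh M$. We select pairs $(s_i,d_i)$ and write $\varphi^{(i)}=\varphi_{4\lambda/w_i}(s_i,d_i)$.

By (6), there is a first pair with $\varphi^{(1)}<\epsilon$ and $Q_\epsilon(\varphi^{(1)},cd_1/s_1)<0$.

For the second pair, take $d_2/s_2=\sqrt\Theta/t_+<1$. As $s_2\to0$, we have $\varphi^{(2)}\to\sqrt\Theta$, while $cd_2/s_2<\Theta^{-1/2}$. By (11), a small $s_2$ gives $\varphi^{(2)}>\epsilon$ and $Q_\epsilon(\varphi^{(2)},cd_2/s_2)<0$. All these inequalities are strict, so both pairs can be made rational.

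Choose $\mu_1,\mu_2>0$ with $\sum_{i=1}^2\mu_id_i(\varphi^{(i)}-\epsilon)=0$. The two inequalities for $Q_\epsilon$ then imply $\sum_{i=1}^2\mu_is_i(1-\epsilon\varphi^{(i)})<0$. Take $(s_3,d_3)=(1,0)$, so that $\varphi^{(3)}=0$. A suitable $\mu_3>0$ gives

$$\sum_{i=1}^3\mu_is_i(1-\epsilon\varphi^{(i)})=0,\qquad \sum_{i=1}^3\mu_id_i(\varphi^{(i)}-\epsilon)=0. \tag{21}$$

Let $\nu$ be uniform within each of the sets

$$\{(\pm s_1,\pm d_1,0)\},\qquad\{(\pm s_2,\pm d_2,\pm1)\},\qquad\{(\pm1,0,0)\},$$

with total masses proportional to $\mu_i/(w_i\sinh s_i\cosh d_i)$. Put

$$F_0=Mz_3,\qquad F_1=F_0+z_1+z_2,\qquad F_2=F_0+z_1-z_2.$$

By (12), the conditions (5) for $F_1=T_1(F_2)$ with $\psi=z_1$ and $\psi=z_2$ are exactly (21). The condition with $\psi=z_3$ holds by symmetry in $z_3$. Reflection gives $F_2=T_2(F_1)$, and Lemma 10 completes the proof. □

### D. Proof of Proposition 5

The linearized iteration satisfies (5) with $f_w(v,u)$ replaced by $wv+2\lambda(v-u)$. Suppose that (10) holds, that is, $t_+/t_-<\Theta^2$. Put $c=\sqrt{t_-t_+}$, $\beta=(c-1)/(c+1)$ and

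$$H_w(v,u)=(v-\beta u)\{wv+2\lambda(v-u)\}.$$

Properties (a) and (b) of Lemma 9 are immediate. As in Appendix B, (c) reduces to $Q_{\epsilon'}(a,b)\ge0$ for $a=(1+4\lambda/w)\tau$ and $b=c\tau$. For $\epsilon'$ close to $\epsilon$, we have $1/\Theta'\le a/b\le\Theta'$, so

$$1+ab\ge2\sqrt{ab}\ge\epsilon'(a+b).$$

Summing (16) over $x$ shows that every linearized trajectory is square summable. This proves linear stability.

Now suppose that $t_+/t_->\Theta^2$. Use (20) with $F_0=Mz_3$ and the sets $\{(\pm1,\pm d_1,0)\}$ and $\{(\pm1,\pm d_2,\pm1)\}$, whose masses are in the ratio $1:\cosh M$. Put $\tilde z=(z_1,z_2)^\top$, $A_1=\mathrm E_1[w\tilde z\tilde z^\top]$ and $B_1=\mathrm E_1[\tilde z\tilde z^\top]$.

The span of $z_1,z_2$ is invariant under the derivative of $T_1$ at $F_0$. On this span, the derivative is $J=2\lambda(A_1+2\lambda B_1)^{-1}B_1$, and that of $T_1\circ T_2$ is $(JP)^2$, where $P=\operatorname{diag}(1,-1)$. The matrix $(A_1+2\lambda B_1)(I-JP)$ is a positive multiple of

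$$\begin{pmatrix}2&-\epsilon(t_-d_1+t_+d_2)\\-\epsilon(d_1+d_2)&t_-d_1^2+t_+d_2^2\end{pmatrix}.$$

At $(d_1,d_2)=(t_-^{-1/2},t_+^{-1/2})$, its determinant is

$$4-\epsilon^2\{(t_+/t_-)^{1/4}+(t_-/t_+)^{1/4}\}^2<0.$$

The determinant stays negative for nearby rational $d_1,d_2$. Then $\det(I-JP)<0$, so $JP$ has a real eigenvalue greater than one. By Lemma 10, the derivatives of both compositions of $T_1$ and $T_2$ have an eigenvalue greater than one in the corresponding problem with stumps.

At any $G$, the derivative of $T_k$ maps $\psi$ to the $\psi'\in\mathcal F$ determined by

$$\mathrm E_k[(\omega+\omega')\psi'\chi]=\mathrm E_k[\omega\psi\chi]\qquad(\chi\in\mathcal F), \tag{22}$$

where $\omega=2\lambda\cosh(T_k(G)-G)$ and $\omega'=w\cosh(T_k(G)-F_0)$. It is therefore invertible.

We now use [14, Theorem 2]: for a $C^1$ self-map of a Euclidean space with everywhere invertible derivative, the initial points that converge to a fixed point having an eigenvalue of modulus greater than one form a null set. Applying this to both compositions proves the claim. □

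### E. Proof of Proposition 6

Let $F$ and $G$ range over a bounded set. The risks $L_k(\cdot;G)$ are uniformly strongly convex, and their Hessians are uniformly bounded near the relevant sublevel sets. Since $\mathcal H$ spans $\mathcal F$, one boosting step decreases the risk by at least a constant times the squared norm of the gradient. By strong convexity, this is at least a fixed fraction of the excess risk. Thus the result $F'$ of at least $S$ steps from $F$ satisfies

$$\|F'-T_k(G)\|\le\tau_S\|F-T_k(G)\|,\qquad \tau_S\to0\quad(S\to\infty). \tag{23}$$

Call two successive maximal runs of equal indices a round, and suppose that index 1 comes first; the other case is symmetric. An exact round is the map

$$\Phi(F_1,F_2)=(T_1(F_2),\,T_2(T_1(F_2))).$$

Its derivative at the stationary pair has spectral radius less than one. Hence $\Phi$ is a contraction on a small ball around that pair, in a suitable norm.

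By (23), on bounded sets an actual round differs from $\Phi$ by at most $O(\tau_S)$ times the distance to the stationary pair. For large $S$, every actual round in the ball therefore reduces this distance by a fixed factor. The exact orbit enters the interior of the ball after finitely many rounds, so the actual orbit does too when $S$ is large. Inequality (23) also controls the iterates within a round. □

### F. Proof of Theorem 7

*The problem.* Choose an integer $N>4/\epsilon^2$ with $\epsilon^2(1+1/N)<1$. Let $\nu$ be uniform within each of the sets $\{(\pm1/N,\pm1)\}$ and $\{(\pm N,\pm N)\}$, with masses $1$ and $N^{-2}$. We omit the normalization, which does not affect $T_k$. Use (20) and $F_0=\theta_0z_1$, where $\theta_0$ will be large.

Identify a linear function with its coefficient vector $\theta\in\mathbb R^2$, and let $R_k(\theta)$ be the exponential loss in (3). The second moment matrices are

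$$B_k=\begin{pmatrix}a&(-1)^k\epsilon b\\(-1)^k\epsilon b&2\end{pmatrix},\qquad a=1+N^{-2},\quad b=1+N^{-1},$$

with determinant $\Delta=2a-\epsilon^2b^2>0$.

Put $h=1/(2\lambda)$. The vector $\theta'=T_k(\theta)$ solves

$$h\nabla R_k(\theta')+\mathrm E_k[z\sinh((\theta'-\theta)\cdot z)]=0.$$

The implicit function theorem at $h=0$ gives $T_k(\theta)=\theta-hB_k^{-1}\nabla R_k(\theta)+O(h^2)$ in the $C^1$ norm on compact sets. Both compositions of $T_1$ and $T_2$ consequently have the form

$$\theta\mapsto\theta+hW(\theta)+O(h^2),\qquad W=-B_1^{-1}\nabla R_1-B_2^{-1}\nabla R_2. \tag{24}$$

*The vector field.* By reflection, $W_1$ is even and $W_2$ is odd in $\theta_2$. The axis $\theta_2=0$ is thus invariant, and the Jacobian of $W$ is diagonal on it. Consider first the limit $\theta_0=\infty$, in which $y=\operatorname{sgn}z_1$. At $\theta=(t,0)$,

$$-\nabla R_k=\Big(\frac{e^{-t/N}+e^{-Nt}}N,\ \ (-1)^k\epsilon\Big(e^{-t/N}+\frac{e^{-Nt}}N\Big)\Big),$$

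$$\partial_2\nabla R_k=\Big((-1)^k\epsilon\Big(\frac{e^{-t/N}}N+e^{-Nt}\Big),\ \ e^{-t/N}+e^{-Nt}\Big).$$

It follows that

$$W_1(t,0)=\frac2\Delta\Big\{\frac{2-\epsilon^2b}{N}\,e^{-Nt}-\Big(\epsilon^2b-\frac2N\Big)e^{-t/N}\Big\},$$

$$\partial_2W_2(t,0)=-\frac2\Delta\Big\{\Big(a-\frac{\epsilon^2b}N\Big)e^{-t/N}+(a-\epsilon^2b)e^{-Nt}\Big\}<0.$$

Our choice of $N$ gives $0<(2-\epsilon^2b)/N<2/N<\epsilon^2b-2/N$. Hence $W_1(t,0)$ has a zero $t^*<0$, has negative derivative there, and is negative on $(t^*,0]$.

As $\theta_0\to\infty$, the fields converge in $C^1$ on compact sets. These properties therefore persist, with a nearby $t^*$, for large finite $\theta_0$. Fix such a $\theta_0$ that also satisfies $1/(1+e^{2\theta_0/N})\le\eta$. The Bayes error is then at most $\eta$. The flow of $W$ from the origin converges to $\theta^*=(t^*,0)$, where the Jacobian is diagonal with negative entries.

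*The exact algorithm.* Choose a closed ball around $\theta^*$ on which the symmetric part of the Jacobian of $W$ is negative definite and $\theta_1<-N|\theta_2|$. For small $h$, each map (24) has Lipschitz constant at most $1-\kappa_2h$ on this ball, for some fixed $\kappa_2>0$. It moves $\theta^*$ by $O(h^2)$. It therefore maps the ball into itself and has an attracting fixed point within $O(h)$ of $\theta^*$.

The flow from the origin enters the interior of the ball in finite time. By convergence of Euler's method on bounded time intervals, so does the orbit of the origin under (24) for small $h$. Since $T_k$ moves points by $O(h)$, the two fixed points form a stationary pair. The exact algorithm converges to this pair for either first index.

On $Z$ we have $|z_2|\le N|z_1|$. Every $\theta$ in the ball thus satisfies $\operatorname{sgn}(\theta\cdot z)=-\operatorname{sgn}z_1$. Lemma 10 transfers the conclusion to decision stumps.

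*Finite $S$.* By Proposition 6, it remains to check linear stability in the whole span of the stumps. This span is the sum of the constants, the span of $\phi_1,\phi_2$, and the spaces $U_1,U_2$ of zero-sum combinations of coordinates in the two blocks.

These four spaces are orthogonal under every weight that is an even function of $\phi$. Indeed, the $\phi_j$ are odd, the elements of $U_j$ have conditional mean zero given $\phi$, and the blocks are conditionally independent. Moreover, for $\psi=\sum\alpha_ix_i$ and $\chi=\sum\alpha_i'x_i$ in $U_j$, exchangeability gives

$$\mathrm E_k[\psi\chi\mid\phi]=(1-\mathrm E_k[x_lx_{l'}\mid\phi])\sum_i\alpha_i\alpha_i',$$

where $l\ne l'$ are any two indices in block $j$. Thus all these weighted inner products are proportional on $U_j$.

At the stationary pair, the weights in (22) are positive even functions of $\phi$. Each derivative therefore acts on the constants and on each $U_j$ as a scalar in $(0,1)$. Stability on the span of $\phi_1,\phi_2$ was proved above. □

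## References

1. Freund, Y.; Schapire, R.E. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* **1997**, *55*, 119–139.
2. Takenouchi, T.; Komori, O.; Eguchi, S. Binary classification with a pseudo exponential model and its application for multi-task learning. *Entropy* **2015**, *17*, 5673–5694.
3. Collins, M.; Schapire, R.E.; Singer, Y. Logistic regression, AdaBoost and Bregman distances. *Mach. Learn.* **2002**, *48*, 253–285.
4. Zhang, Y.; Xiang, T.; Hospedales, T.M.; Lu, H. Deep mutual learning. In Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition, 2018.
5. Anil, R.; Pereyra, G.; Passos, A.; Ormandi, R.; Dahl, G.E.; Hinton, G.E. Large scale distributed neural network training through online distillation. In Proceedings of the International Conference on Learning Representations, 2018.
6. Seo, H.; Park, J.; Oh, S.; Bennis, M.; Kim, S.-L. Federated knowledge distillation. **2020**, arXiv:2011.02367.
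7. Afonin, A.; Karimireddy, S.P. Towards model-agnostic federated learning using knowledge distillation. In Proceedings of the International Conference on Learning Representations, 2022; arXiv:2110.15210.
8. Tsitsiklis, J.N.; Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control* **1997**, *42*, 674–690.
9. Perdomo, J.C.; Krishnamurthy, A.; Bartlett, P.; Kakade, S. A complete characterization of linear estimators for offline policy evaluation. **2022**, arXiv:2203.04236.
10. Willems, J.C.; Brockett, R.W. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Autom. Control* **1968**, *13*, 539–549.
11. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
12. Long, P.M.; Servedio, R.A. Random classification noise defeats all convex potential boosters. *Mach. Learn.* **2010**, *78*, 287–304.
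13. Lorentz, G.G. An inequality for rearrangements. *Am. Math. Mon.* **1953**, *60*, 176–179.
14. Lee, J.D.; Panageas, I.; Piliouras, G.; Simchowitz, M.; Jordan, M.I.; Recht, B. First-order methods almost always avoid saddle points. **2017**, arXiv:1710.07406.
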